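\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\T}{{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\Pa}{\mathcal P}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A zero-entropy criterion for adaptive linear quadratic optimal control on arbitrary classes of left-invertible Gaussian systems with simple unstable zeros}
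\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks on which classes of discrete-time linear systems one adaptive controller can attain, almost surely, the ergodic quadratic cost that is optimal for known parameters. The state is observed, the noise is Gaussian and nondegenerate, and the stage cost is positive semidefinite. Each system is assumed to be left invertible (which is automatic for a positive definite input weight), to have finite optimal cost, and to have only simple zeros outside the closed unit disc. Neither stabilizability nor detectability is assumed, and modes that the cost does not see may diverge. For an arbitrary class of such systems, we prove that an adaptive optimal control exists if and only if a deterministic invariant of the class, its conflict entropy, is zero. In a three-dimensional example whose Riccati equation always has a stabilizing solution, this happens exactly when the unknown parameter ranges over a set of packing dimension zero. We also compute the price of adaptation. One controller attains an explicit cost on every system satisfying the assumptions. On a smooth family whose unstable zeros and zero directions vary freely, no controller does better outside a null set of parameters.
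\end{abstract}

\section{Introduction}
A recurring conclusion of adaptive linear quadratic (LQ) control is that ignorance of the system matrices has no effect on the long-run average cost. Chen and Guo \cite{CG} proved this for open-loop stable systems. Guo \cite{G} removed open-loop stability through the self-convergence of weighted least squares, and Duncan, Guo and Pasik-Duncan \cite{DGP} treated controllable and observable systems in continuous time. Liu, Zhao, Tan and L\"u \cite{LZTL} needed only stabilizability and detectability.

Liu and Zhao \cite{LZ} then posed the question behind this line of work: does an adaptive optimal control exist whenever the problem with known parameters has an optimal control? They assume only a stabilizing solution of the algebraic Riccati equation (ARE), and design a controller for the cost associated with that solution. This cost is the optimum among stabilizing controls. The admissible controls of \cite{LZTL,LZ}, however, need not be stabilizing. Once detectability is dropped, the optimal admissible control leaves the unpenalized unstable modes alone and can be much cheaper. If such a mode is uncontrollable, as when a growing reference is tracked, there is no stabilizing control at all. Work on regret \cite{SF,ZL1,ZL2} also compares with stabilizing controllers. In particular, the classification in \cite{ZL2} assumes stabilizability and detectability, and its linear regret comes from partially observed models that cannot be distinguished.

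In this paper, we answer the question for the true optimum, under nondegenerate Gaussian noise and a positive semidefinite cost, for left-invertible systems with simple unstable zeros. The answer is negative in general, although the parameters can be estimated consistently. Along a mode of size $|\lambda|^t$, the data determine the relevant parameters to accuracy $|\lambda|^{-t}$, so the error in the input stays of order one. The controller needs a new digit of the parameter at every step, slightly before the data reveal it. Optimality is possible only if prior knowledge supplies almost all of the digits that matter.

Under these assumptions, we obtain three results.
\begin{enumerate}
\item For an arbitrary class of systems of finite optimal cost, an adaptive optimal control exists if and only if the conflict entropy of the class is zero. The class need not be smooth, closed or measurable.
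\item If every change of the dynamics along an unstable zero direction changes the optimal gain proportionally, the criterion says that the unstable zeros and their directions form a set of packing dimension zero. Examples show that a stabilizing solution of the ARE is neither necessary nor sufficient.
\item The best cost that an adaptive controller can attain is a minimum of Riccati values plus Cram\'er--Rao terms. One controller attains it on every system. It is a lower bound for almost every member of a smooth family whose unstable zeros and directions vary freely.
\end{enumerate}

Several ingredients have earlier sources. Persistent prediction errors and the limit experiments of explosive autoregressions are studied in \cite{FH,KP}. Packing dimension is related to the prediction of symbol sequences in \cite{AHLM}. Our controller searches a countable list of candidates as in \cite{Mar}, and combines a halving argument in the spirit of \cite{Lit} with exponential weights \cite{CL}. The lower bounds adapt Le Cam's two-point method and the Bernstein--von Mises argument \cite{vdV}.

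Section \ref{s2} formulates the problem and introduces the estimator. Section \ref{s3} gives the control law, the theorems and an example. The proofs are in Section \ref{s4}, and Section \ref{s5} concludes.

\section{Problem Formulation}\label{s2}
We write $|x|_X^2=x^\T Xx$, $\av a_t=\limsup_{T\to\infty}T^{-1}\sum_{t<T}a_t$, $\|a\|_t^2=\sum_{s<t}|a_s|^2$ and $\ell_t=\log^3(t+3)$. A sequence has \emph{bounded power} if $\av|a_t|^2<\infty$, and is \emph{negligible} if $\av|a_t|^2=0$. A star denotes the conjugate transpose. Real subspaces are complexified when eigenvectors are considered.

\subsection{LQ optimal control without detectability}
The system and the cost are
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+w_t=\theta\ph_t+w_t,\qquad J=\av|H\ph_t|^2 .
\end{equation}
Here $x_t\in\R^n$, $u_t\in\R^m$, $\theta=[A,B]$ and $\ph_t=[x_t^\T,u_t^\T]^\T$. The initial state is deterministic, the $w_t$ are independent $N(0,W)$ vectors with $W>0$, and $H$ is known. The usual weights $Q\ge0$, $R>0$ correspond to $H=\mathrm{diag}(Q^{1/2},R^{1/2})$. Cross terms and singular input weights are also allowed.

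A \emph{controller} computes $u_t$ measurably from $x_0,\dots,x_t$ and a random seed independent of the noise. As in \cite{LZ}, it is \emph{admissible} if $\|u\|_T=O(\|x\|_T)$ a.s. Our lower bounds hold for all controllers, and the controllers we construct are admissible.

Put $E=[I_n,0]$ and $\K=\ker H$. A subspace $\V\subset\K$ is \emph{silent} if $\theta\V\subset E\V$. Let $\V^*$ be the largest silent subspace, and write $\theta=E\Lambda$ on it, with $\Lambda:\V^*\to\V^*$. The system is \emph{left invertible} if $zE-\theta$ is injective on $\K$ for some $z\in\C$, and hence for all but finitely many $z$. In that case the identity $(zE-\theta)(z-\Lambda)^{-1}=E$ shows that $E$ is injective on $\V^*$, so $\Lambda$ is unique. Its eigenvalues are the \emph{zeros} of the system, that is, the points at which $zE-\theta$ is not injective on $\K$.

Let $\lambda_i$, $i\in Z$, be the \emph{unstable} zeros, those with $|\lambda_i|>1$, and let $\psi_i$ be corresponding unit eigenvectors:
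\[
H\psi_i=0,\qquad \theta\psi_i=\lambda_iE\psi_i .
\]
All subsets $S\subset Z$ below are closed under conjugation, and objects attached to conjugate zeros are chosen conjugate. Let $\V_S$ be the real spectral subspace of $\Lambda$ for the zeros in $S$ together with all zeros on the unit circle.

For a silent $\V$, the maps $\theta,E:\R^{n+m}/\V\to\R^n/E\V$ and $H$ define a quotient system with $m$ inputs. If $\psi\in\K$ and $(zE-\theta)\psi\in E\V$, then $\psi\in\V^*$ and $(z-\Lambda)\psi\in\V$. Thus the zeros of the quotient are the eigenvalues of $\Lambda$ on $\V^*/\V$. Call $S$ \emph{feasible} if the quotient by $\V_S$ is stabilizable.

We use the following standard fact \cite{IW,SSC}. For a stabilizable left-invertible system without zeros on the unit circle, the ARE has a unique stabilizing solution $X$, with $X\ge0$ and $R+B^\T XB>0$, where $R$ is the input block of $H^\T H$. By the implicit function theorem this solution persists, and varies smoothly, under small perturbations. Applying the fact to the quotient by a feasible $\V_S$ gives $X_S\ge0$, $R_S>0$ and $L_S=[-K_S,I_m]$ such that
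\begin{equation}\label{are}
|H\ph|^2+|\theta\ph|^2_{X_S}-|E\ph|^2_{X_S}=|L_S\ph|^2_{R_S}\quad\text{for all }\ph .
\end{equation}
Moreover $X_SE\V_S=0$, $L_S\V_S=0$, and $A+BK_S$ is stable on $\R^n/E\V_S$.

\begin{assumption}\label{ass}
The system is left invertible, its unstable zeros are simple eigenvalues of $\Lambda$, and $Z$ is feasible.
\end{assumption}
We call such a $\theta$ \emph{regular}. The next two lemmas need only the first two conditions.

\begin{lemma}\label{l1}
Suppose that $w_t$ and $H\ph_t$ have bounded power. Then there are $S_0\subset Z$ and nonzero numbers $\xi_i$ such that
\begin{equation}\label{exp}
\ph_t=\sum_{i\in S_0}\xi_i\lambda_i^t\psi_i+r_t,\qquad r_t=r_t^0+r_t^1=O(t^{n+1}),\qquad r_t^0\in\V_\emptyset ,
\end{equation}
where $r^1_t$ and $r^0_{t+1}-\Lambda r^0_t$ have bounded power. The same holds with ``bounded power'' replaced throughout by ``$O(\ell_t)$''.
\end{lemma}

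\begin{lemma}\label{l2}
For any controller, $S_0$ is feasible a.s.\ on $\{J<\infty\}$. If $S$ is feasible, then a.s.\ on the event that $L_S\ph_t$ has bounded power,
\begin{equation}\label{cost}
J=\tr(X_SW)+\av|L_S\ph_t|^2_{R_S}.
\end{equation}
If $S\ne Z$ is feasible, then $Z$ is feasible and $\tr(X_SW)>\tr(X_ZW)$.
\end{lemma}

Consequently, for a known regular system, the optimal cost is
\[
J^*(\theta,W)=\tr(X_ZW),
\]
and it is attained by the admissible feedback with gain $K_*(\theta)=K_Z$.

\begin{remark}
By Lemma \ref{l2}, feasibility of $Z$ says exactly that some control has finite cost. For the usual weights $Q\ge0$, $R>0$, left invertibility is automatic and the zeros are the unobservable eigenvalues of $(A,Q^{1/2})$. The only further restriction in Assumption \ref{ass} is then the simplicity of the unstable ones. Zeros on the unit circle are unrestricted.
\end{remark}

\subsection{Local models and constrained least squares}\label{s22}
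A \emph{model} is a list $p=(\theta,W,\V^0,(\lambda_i,\C\psi_i)_{i\in S})$, closed under conjugation, in which $W>0$, $\V^0$ is silent for $\theta$, $\psi_i\in\K$, and $\theta\psi_i=\lambda_iE\psi_i$. Let $\V(p)$ be the real subspace generated by $\V^0$ and the $\psi_i$. We identify subspaces with orthogonal projectors, so the models form finitely many subsets of Euclidean spaces, according to the dimensions and the pattern of conjugation. A model is \emph{proper} if $\theta$ is regular, $\V^0=\V_\emptyset$, and the $\lambda_i$ enumerate a feasible set.

Let the columns of $N_i$ be an orthonormal basis of $\K\cap\psi_i^\perp$. With $L=[-K,I_m]$ the Riccati feedback of the quotient by $\V(p)$, define
\begin{equation}\label{MG}
M_i=[(\lambda_iE-\theta)N_i,\ E\psi_i],\qquad G_i=[LN_i,\ 0].
\end{equation}
For a nearby model $\hat p$, put $\Delta=\hat\theta-\theta$. Rescale $\hat\psi_i$ and define $\delta_i=(\delta_i',\delta_i'')$ by
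\[
\hat\psi_i=\psi_i+N_i\delta_i',\qquad \hat\lambda_i=\lambda_i+\delta_i'' .
\]

\begin{lemma}\label{l3}
Every proper model has a compact neighborhood $\N$ in the set of models on which $K=K(p)$ is defined, the $\lambda_i$ are uniformly separated, $|\lambda_i|\ge\rho>1$, and the $M_i$ are injective. It can be chosen so that the following hold uniformly for $p,\hat p\in\N$.

(a) The gain $K$ and all components of $p$ except $W$ are Lipschitz functions of $\theta$.

(b) $|\hat L\psi|\le C\sum_{l=1}^n|\Delta\Lambda^{-l}\psi|$ for $\psi\in\V(p)$, where $\theta=E\Lambda$ on $\V(p)$.

(c) $C^{-1}|\delta_i|\le|\Delta\psi_i|\le C|\delta_i|$, and
\[
\Delta\psi_i=(M_i+O(\|\Delta\|))\delta_i,\qquad(\hat K-K)E\psi_i=(G_i+O(\|\Delta\|))\delta_i .
\]

(d) Let the true $\theta$ have a model $p\in\N$, and let $u_t=K(p_t)x_t+o_t$ with arbitrary $p_t\in\N$. If $\gamma_t$ is nondecreasing and bounds $|o_t|$, $|w_t|$ and $\max_{s<t}|(\theta_t-\theta)\ph_s|$, then $\dist(\ph_t,\V(p))\le C(|x_0|+\gamma_t)$.
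\end{lemma}

We shall select proper models by one of two rules: either $S=Z$, or $S$ attains the minimum in \eqref{Jad} below. In both cases the selected models form a semialgebraic set, by the Tarski--Seidenberg theorem. Such a set is a finite union of locally closed sets, hence $\sigma$-compact. It is therefore the union of countably many compact sets $\mathcal C$, each in the interior of a neighborhood $\N$ from Lemma \ref{l3}.

Estimation proceeds in \emph{trials}. List the triples $(\mathcal C,\N,k)$, $k=1,2,\dots$, so that each appears infinitely often. A trial takes the next triple, discards all earlier data, and resets the clock to $0$. For $p'\in\mathcal C$ put $e_s=x_{s+1}-\theta'\ph_s$. Let $\mathcal C_t$ consist of the $p'\in\mathcal C$ that pass the following tests for every $s<t$:
\begin{gather}
|e_s|\le k\ell_s,\qquad\dist(\ph_s,\V(p'))\le k^2(|x_0|+\ell_s),\label{T1}\\
\Big\|\sum_{j\le s}(e_je_j^\T-W')\Big\|\le k(s+1)^{2/3},\label{T2}\\
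\Big\|V_{s+1}^{-1/2}\sum_{j\le s}b_je_j^\T\Big\|^2\le k(1+\log\det V_{s+1}).\label{T3}
\end{gather}
Test \eqref{T3} is imposed for every subset $S'$ of the zeros listed in $p'$. In it, $b_j$ is the projection of $\ph_j$ onto the orthogonal complement of $\{\psi_i':i\in S'\}$, and $V_t=I+\sum_{j<t}b_jb_j^\T$.

The sets $\mathcal C_t$ are compact and decreasing. When $\mathcal C_t$ is empty, the next trial begins. Otherwise let $\hat W_t$ be the covariance of a member of $\mathcal C_t$, and let $\hat p_t$ solve
\begin{equation}\label{LS}
\min_{p'\in\N}\ \sum_{s<t}|x_{s+1}-\theta'\ph_s|^2_{\hat W_t^{-1}}\quad\text{subject to}\quad\max_{s<t}|x_{s+1}-\theta'\ph_s|\le k\ell_t .
\end{equation}
Every member of $\mathcal C_t$ satisfies the constraint. All choices are made lexicographically, so they are measurable.

\section{Main Results}\label{s3}
Put $\hat K_t=K(\hat p_t)$. Our controllers have the form
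\begin{equation}\label{u}
u_t=\hat K_tx_t+c_t+\sigma_tv_t,\qquad|c_t|\le\log(t+3).
\end{equation}
The $v_t$ are independent $N(0,I_m)$ vectors, independent of the noise. We take $\sigma_t=\log^2(t+3)$ if $t$ is a power of $2$, and $\sigma_t=(t+1)^{-1/4}$ otherwise. The small values provide a diminishing excitation, and the rare large ones start the unstable modes that the controller has decided to leave free. The correction $c_t$ is computed before $v_t$ is drawn. It is the only place where prior knowledge enters.

To describe when prior knowledge suffices, define for regular $\theta,\theta'$
\[
d_t(\theta,\theta')=\max_i|\lambda_i|^t\,|(\theta'-\theta)\psi_i|,\qquad
g_t(\theta,\theta')=\max_i|\lambda_i|^t\,|(K_*(\theta')-K_*(\theta))E\psi_i| .
\]
The maxima run over the unstable zeros of $\theta$, and are $0$ if there are none. The first quantity measures how well the diverging modes separate the two systems at time $t$. The second measures how far apart their optimal inputs are at that time.

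\begin{definition}[Conflict entropy]
Two systems are in \emph{$\eps$-conflict at time $t$} if, taken in one of the two orders, they satisfy $d_t\le1/\eps$ and $g_t\ge\eps$. Let $N_\eps(\Theta,T)$ be the supremum of the cardinalities of subsets of $\Theta$ in which every pair is in $\eps$-conflict at some time $t\le T$. Put
\[
\ent_\eps\Theta=\inf\Big\{\sup_j\limsup_{T\to\infty}\frac{\log N_\eps(\Theta_j,T)}{T}:\ \Theta=\bigcup_{j=1}^\infty\Theta_j\Big\},\qquad\ent\Theta=\sup_{\eps>0}\ent_\eps\Theta .
\]
\end{definition}

\begin{theorem}[Existence]\label{th1}
Let $\Theta$ be any nonempty set of systems satisfying Assumption \ref{ass}. The following are equivalent.

1) One admissible controller achieves $J=J^*(\theta,W)$ a.s.\ for every $\theta\in\Theta$, every $W>0$ and every $x_0$.

2) For some $W>0$ and some $x_0$, one controller achieves $J=J^*(\theta,W)$ a.s.\ for every $\theta\in\Theta$.

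3) $\ent\Theta=0$.
\end{theorem}

Recall that the packing dimension $\dim_P$ of a set is the infimum, over its countable covers by bounded sets, of the supremum of the upper box dimensions of the pieces \cite{Fal}. Let $\mathcal Z(\Theta)$ be the set of all pairs $(\lambda_i,\C\psi_i)$, $i\in Z$, that occur in $\Theta$.

\begin{corollary}[Packing dimension]\label{cor}
For $\Theta$ as in Theorem \ref{th1}, the condition $\dim_P\mathcal Z(\Theta)=0$ is sufficient for 1). It is also necessary if, for some $c>0$,
\begin{equation}\label{sens}
|(K_*(\theta')-K_*(\theta))E\psi_i|\ge c\,|(\theta'-\theta)\psi_i|
\end{equation}
for all $\theta,\theta'\in\Theta$ and all unstable zero directions $\psi_i$ of $\theta$.
\end{corollary}

Next, we determine what can be achieved without prior knowledge. For a feasible $S$, use \eqref{MG} with $L=L_S$ to form the block matrices
\[
G=[G_i]_{i\in S},\qquad\Gamma=\Big[\frac{M_i^*W^{-1}M_j}{\bar\lambda_i\lambda_j-1}\Big]_{i,j\in S}.
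\]
The $M_i$ are injective, the $\lambda_i$ are distinct, and $h^*\Gamma h=\sum_{l\ge1}|W^{-1/2}\sum_i\lambda_i^{-l}M_ih_i|^2$. Hence $\Gamma>0$. Define
\begin{equation}\label{Jad}
J^{\rm ad}(\theta,W)=\min_{S\text{ feasible}}\Big\{\tr(X_SW)+\tr(R_SG\Gamma^{-1}G^*)\Big\},
\end{equation}
where the second term is $0$ for $S=\emptyset$. Thus each unstable zero is either stabilized, which raises the first term, or left free, which brings it into the second.

\begin{definition}[Full family]
A $C^1$ map $\alpha\mapsto\theta(\alpha)$ from an open subset of a Euclidean space into the regular systems is a \emph{full family} if, locally, $\V_\emptyset$ is a $C^1$ function of $\alpha$ and $\alpha\mapsto(\lambda_i,\C\psi_i)_{i\in Z}$ is a $C^1$ submersion into the manifold of conjugation-closed lists of numbers and lines in $\K$.
\end{definition}

\begin{theorem}[Optimal adaptive cost]\label{th2}
1) One admissible controller, depending only on $n$, $m$ and $H$, achieves $J=J^{\rm ad}(\theta,W)$ a.s.\ for every system satisfying Assumption \ref{ass}, every $W>0$ and every $x_0$.

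2) Fix a full family, $W>0$, $x_0$, and any controller, which may depend on all three. For Lebesgue almost every $\alpha$, we have $J\ge J^{\rm ad}(\theta(\alpha),W)$ a.s.
\end{theorem}

\begin{remark}
By Lemma \ref{l2}, $J^{\rm ad}=J^*$ if and only if $Z=\emptyset$ or $L_Z\K=0$. For the usual weights, the latter means that the optimal gain vanishes on $\ker Q$. The exceptional set in 2) cannot be removed, since a fixed gain is optimal for the system it was designed for.
\end{remark}

\begin{remark}
Every regular system belongs to a full family. Choose a linear $\Upsilon:\R^n\to\V_Z$ with $\Upsilon E=I$ on $\V_Z$. Given nearby $(\lambda_i',\psi_i')$, define maps on $\V_Z$ by $P\psi_i=\psi_i'-\psi_i$ and $D\psi_i=(\lambda_i'-\lambda_i)\psi_i$, both vanishing on $\V_\emptyset$. Put
\[
\theta'=(I+EP\Upsilon)(\theta+ED\Upsilon E)(I+P\Upsilon E)^{-1}.
\]
The middle factor moves the unstable zeros and preserves the quotient by $\V_Z$. The outer factors are a change of coordinates that preserves $E$ and $H$ and sends $\psi_i$ to $\psi_i'$.
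\end{remark}

\begin{example}
Let $Q=\mathrm{diag}(1,0,0)$, $R=1$, $W=I$, $\lambda>1$, and
\[
A=\begin{pmatrix}0&1&-a\\0&0&a\lambda\\0&0&\lambda\end{pmatrix},\qquad B=\begin{pmatrix}1\\a\\1\end{pmatrix}.
\]
The system is stabilizable and its only zero is $\lambda$, with direction $(0,a,1,0)$. Hence the ARE has a stabilizing solution. With $s=x^{(2)}-ax^{(3)}$, one finds $|x|^2_{X_Z}=(x^{(1)})^2+s^2/2$, $K_*x=-s/2$ and $R_Z=2$.

(i) Let $\lambda=2$, and let $a$ range over a set $\mathcal A\subset\R$. Then \eqref{sens} holds with $c=1/(2\sqrt5)$. An adaptive optimal control exists if and only if $\dim_P\mathcal A=0$. Some uncountable sets satisfy this condition, and some compact sets of Hausdorff dimension zero do not.

(ii) The family parameterized by $(a,\lambda)$ is full. At $(0,2)$ we have $G=[1/2,0]$ and $\Gamma=\mathrm{diag}(5,1)/3$ for $S=Z$. The stabilizing solution is $X_\emptyset=X_Z+6ff^\T$ with $f=(0,-1/4,1)^\T$. Therefore
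\[
J^*=\tfrac32\ <\ J^{\rm ad}=\tfrac95\ <\ \tr X_\emptyset=\tfrac{63}{8}.
\]
By continuity, the gap persists however small a neighborhood of $(0,2)$ is known to contain the parameter.

(iii) Let $\lambda=2$ and $a\in[0,1]$, and append an unpenalized state $x^{(4)}_{t+1}=(3+a)x^{(4)}_t+w^{(4)}_t$. Now $d_t\ge3^t|a-a'|$ and $g_t\le2^t|a-a'|$, so $N_\eps(\Theta,T)$ is bounded in $T$. The faster mode reveals each digit of $a$ before it is needed. An adaptive optimal control exists on the whole interval, although the ARE no longer has a stabilizing solution.
\end{example}

\section{Proofs}\label{s4}
We repeatedly use the following consequence of the invertibility of Vandermonde matrices. For at most $n$ distinct numbers $\lambda_i$ and any vectors $y_i$,
\begin{equation}\label{van}
\max_i|\lambda_i|^t|y_i|\le C\max_{t\le s<t+n}\Big|\sum_i\lambda_i^sy_i\Big| .
\end{equation}

\subsection{Proofs of Lemmas \ref{l1}--\ref{l3}}
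\emph{Lemma \ref{l1}.} Call a sequence small if it belongs to the growth class in question. The pencil $\binom{zE-\theta}{H}$ of the quotient by $\V_Z$ has full column rank for $|z|\ge1$. By the Smith form, left multiplication by a polynomial matrix turns it into $\chi(z)I$, where all roots of $\chi$ lie in $|z|<1$. With $z$ read as the forward shift, the pencil maps the class of $\ph_t$ to that of $(w_t,H\ph_t)$. Hence $\dist(\ph_t,\V_Z)$ is small.

Define $\bar\ph_t\in\V_Z$ by requiring $E\bar\ph_t$ to be the orthogonal projection of $x_t$ onto $E\V_Z$. Then $\ph_t-\bar\ph_t$ and $\bar\ph_{t+1}-\Lambda\bar\ph_t$ are small. Let $r_t^0$ be the spectral component of $\bar\ph_t$ in $\V_\emptyset$. The coefficient of $\psi_i$ satisfies $y_{t+1}=\lambda_iy_t+o_t$ with $o_t$ small. Thus $y_t=\xi_i\lambda_i^t-\sum_{l\ge0}\lambda_i^{-l-1}o_{t+l}$ for some $\xi_i$, and the last sum is small. Take $S_0=\{i:\xi_i\neq0\}$. The bound on $r_t$ follows from $\Lambda^t=O(t^{n-1})$ on $\V_\emptyset$. \qed

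\medskip
\emph{Lemma \ref{l2}.} If $S$ is infeasible, there is a nonzero row $f$ with $fE\V_S=0$ and $fx_{t+1}=\mu fx_t+fw_t$ for some $|\mu|\ge1$. Whatever the control, $|fx_t|\to\infty$ in probability. The reverse Fatou lemma gives $\av\min(|fx_t|^2,M)=M$ a.s.\ for every $M$. But $fx_t$ has bounded power on $\{J<\infty,S_0=S\}$, so this event is null.

Let $S$ be feasible and let $L_S\ph_t$ have bounded power. By stability of the quotient, so does $\dist(\ph_t,\V_S)$. Summing \eqref{are} and using the martingale strong law gives
\[
\sum_{t<T}|H\ph_t|^2+|x_T|^2_{X_S}=T\tr(X_SW)+\sum_{t<T}|L_S\ph_t|^2_{R_S}+o(T).
\]
This proves ``$\le$'' in \eqref{cost}. For ``$\ge$'', apply the identity at a time $T'\in[T,T+\sqrt T]$ with $|x_{T'}|^2_{X_S}=O(\sqrt T)$, which exists by bounded power.

Finally, a quotient of a stabilizable system is stabilizable, so $Z$ is feasible. Sum \eqref{are} for $S$ and for $Z$ along the noiseless trajectories of $A+BK_S$. This gives $X_S\ge X_Z$. Equality would give $K_S=K_Z$. Then $E\psi_j$, $j\in Z\setminus S$, would be an unstable eigenvector of $A+BK_S$ outside $E\V_S$, which is impossible. \qed

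\medskip
\emph{Lemma \ref{l3}.} At the given proper model, suppose that $M_i(y,c)=0$. Then $N_iy\in\V^*$ and $(\Lambda-\lambda_i)N_iy=c\psi_i$. Simplicity forces $c=0$ and $y=0$. The opening assertions now follow by continuity.

For (b), let $r=\dim\V(p)\le n$, and let $Y_l$ be the class of $\Lambda^{-l}\psi$ modulo $\V(\hat p)$. In the quotient of $\hat\theta$ we have $HY_l=0$ and $EY_{l-1}-\hat\theta Y_l=-\Delta\Lambda^{-l}\psi$. Put $Y=[Y_1,\dots,Y_r]$. By the Cayley--Hamilton theorem, $[Y_0,\dots,Y_{r-1}]=YF$, where $F$ is a companion matrix with the characteristic polynomial of $\Lambda$ on $\V(p)$.

The map $Y\mapsto(EYF-\hat\theta Y,HY)$ is injective when $p$ and $\hat p$ both equal the given model. Indeed, after triangularizing $F$, the first nonzero column of an element of its kernel would make an eigenvalue of $F$ a zero of the quotient, and these two sets are disjoint. The map is therefore uniformly injective nearby, so
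\[
\dist(\psi,\V(\hat p))=|Y_0|\le C\sum_{l=1}^n|\Delta\Lambda^{-l}\psi| .
\]
This proves (b), since $\hat L\V(\hat p)=0$. It also shows that $\V(p)$ is Lipschitz in $\theta$. The gain, the map $\Lambda$ and its separated spectral data depend smoothly on $(\theta,\V(p))$, which proves (a).

The equations for the two zeros, together with $\hat L\hat\psi_i=L\psi_i=0$, give
\[
\Delta\psi_i=(\hat\lambda_iE-\hat\theta)N_i\delta_i'+\delta_i''E\psi_i,\qquad(\hat K-K)E\psi_i=-\hat L\psi_i=\hat LN_i\delta_i' .
\]
Hence (c) holds when $\N$ is small.

For (d), put $y_t=L\ph_t$, $\bar y_t=\max_{s\le t}|y_s|$ and $s_t=\dist(x_t,E\V(p))$. Stability of the quotient gives $\max_{j\le t}s_j\le C(|x_0|+\gamma_t+\bar y_{t-1})$. Define $\bar\ph_t\in\V(p)$ by orthogonal projection as above. Both $|\ph_t-\bar\ph_t|$ and $|\bar\ph_{t+1}-\Lambda\bar\ph_t|$ are at most $C(s_t+|y_t|+\gamma_t)$. So for $1\le l\le n\le t$,
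\[
|\Lambda^{-l}\bar\ph_t-\ph_{t-l}|\le C(|x_0|+\gamma_t+\bar y_{t-1}).
\]
Apply (b) to the identity $y_t=o_t-L(p_t)\bar\ph_t+(K(p_t)-K)(x_t-E\bar\ph_t)$. We obtain
\[
|y_t|\le C(|x_0|+\gamma_t)+C\,\mathrm{diam}(\N)\,\bar y_{t-1}.
\]
For $t<n$, the first term alone is a bound. Shrinking $\N$ does not increase the constants, so we may assume $C\,\mathrm{diam}(\N)\le1/2$, and (d) follows. \qed

\subsection{The closed-loop system}
Both theorems use the following lemma. Let $\mathcal H$ be the real space of lists $h=(h_i)_{i\in S}$, $h_i\in\C^{\dim\K}$, that are conjugate at conjugate zeros. Define $\zeta_t\in\mathcal H$ by
\[
\zeta_{t,i}=\sum_{s<t}\bar\lambda_i^{\,s-t}M_i^*W^{-1}w_s .
\]
Up to an exponentially small term, $\zeta_t$ is a stationary ergodic Gaussian sequence with $\mathbb E\zeta_t\zeta_t^*=\Gamma$. Write $\mu_t=\log^{7/4}(t+3)$.

\begin{lemma}\label{l4}
Apply \eqref{u}, with either selection rule and any corrections $c_t$, to a regular system. Almost surely some trial never ends, and its set $\mathcal C$ contains a model $p$ of the true $(\theta,W)$. In the clock of that trial, \eqref{exp} holds with $S_0$ equal to the set $S$ of $p$. Let $\Delta_t,\delta_{t,i}$ compare $\hat p_t$ with $p$, and put $h_t=(\xi_i\lambda_i^t\delta_{t,i})_{i\in S}$. Then
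\begin{gather}
\ell_t\|\Delta_t\|=O(t^{-1/7}),\qquad h_t=O(\mu_t),\label{e1}\\
\max_{s\le t}|(\hat K_t-K)x_s|=O(\mu_t),\qquad\sum_{s<t}|(\hat K_t-K)x_s|=O(t^{6/7}).\label{e2}
\end{gather}
Moreover, $h_t-\Gamma^{-1}\zeta_t$ and $(\hat K_t-K)x_t-Gh_t$ are negligible.
\end{lemma}

\begin{proof}
We use \cite[Theorem 1]{APS}. Suppose that $b_s$ is determined before $\nu_s$, and that $\nu_s$ is conditionally centered Gaussian with variance at most $\sigma^2$. Then, with probability at least $1-\eta$, for all $t$,
\begin{equation}\label{sn}
\Big|V_t^{-1/2}\sum_{s<t}b_s\nu_s\Big|^2\le\sigma^2\big(\log\det V_t+2\log(1/\eta)\big).
\end{equation}
Apply this to each component of a vector noise $\nu_s$. Almost surely on the event that $b_s$ is polynomially bounded, and uniformly over bounded $y,z$, we get
\begin{equation}\label{sn2}
\sum_{s<t}(y^\T b_s)(z^\T\nu_s)=O(\sqrt{\log t})(1+\|y^\T b\|_t),\qquad\|y^\T b+z^\T\nu\|_t^2\ge\|z^\T\nu\|_t^2-O(\log t).
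\end{equation}

\emph{Step 1: some trial never ends.} Consider a trial whose $\mathcal C$ contains a model $p$ of $(\theta,W)$. Its residuals are the $w_s$. Take $k$ large. With conditional probability at least $1/2$, whatever the starting state, we have $|w_s|,\sigma_s|v_s|\le k\ell_s$ for all $s$, and $p$ always passes \eqref{T2} and \eqref{T3}; the last assertion uses \eqref{sn}. On this event, the constraint in \eqref{LS} allows $\gamma_t=2k\ell_t$ in Lemma \ref{l3}(d). So $p$ also passes \eqref{T1} if $k$ is large. Since the triple is listed infinitely often, almost surely some trial never ends.

We now argue on the event that a given trial never ends. Constants may be random.

\emph{Step 2: the surviving model is correct.} Take $p\in\bigcap_t\mathcal C_t$, and let $\Delta$ be its system matrix minus the true one. By \eqref{T1}, $H\ph_t=O(\ell_t)$, so the second form of Lemma \ref{l1} applies to the true system. Also $\Delta\ph_t$ and $\dist(\ph_t,\V(p))$ are $O(\ell_t)$. By \eqref{van}, $\Delta\psi_i=0$ and $\psi_i\in\V(p)$ for $i\in S_0$. Hence these zeros are listed in $p$.

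Let $\Pi$ project onto the orthogonal complement of $\{\psi_i:i\in S_0\}$. Then $b_s=\Pi\ph_s=\Pi r_s$ is polynomially bounded. As $\Pi$ is one of finitely many deterministic matrices, \eqref{sn} and \eqref{sn2} apply to it. We claim that, for large $t$,
\begin{equation}\label{pe}
\|y^\T b\|_t^2\ge t^{1/3}\quad\text{for all unit vectors }y=(y_1,y_2)\text{ in the range of }\Pi .
\end{equation}
First, $y^\T b_s$ is a polynomially bounded term determined before $v_s$, plus $\sigma_sy_2^\T v_s$. Omitting the powers of $2$, we obtain $\|y^\T b\|_t^2\ge c\sqrt t\,|y_2|^2-O(\log t)$ from \eqref{sn2}. This suffices if $|y_2|\ge\ell_t^{-2}$. Second,
\[
y^\T b_s=y^\T\Pi\binom{I}{K_*}\theta\ph_{s-1}+(y_1+K_*^\T y_2)^\T w_{s-1}+y_2^\T L_Z\ph_s ,
\]
where $L_Z\ph_s=O(\ell_s)$, so the first term is polynomially bounded. If $|y_2|<\ell_t^{-2}$, then \eqref{sn2} gives $\|y^\T b\|_t\ge c\sqrt t$. This proves \eqref{pe}.

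Now $w_s-e_s=\Delta b_s$. Subtracting the sums in \eqref{T3} and \eqref{sn} gives $\|V_t^{-1/2}(V_t-I)\Delta^\T\|^2=O(\log t)$, and hence $\|\Delta b\|_t^2=O(\log t)$. Since $\Delta=\Delta\Pi$, \eqref{pe} forces $\Delta=0$. By \eqref{T2}, the covariance of $p$ is $W$. This holds for every member of $\bigcap_t\mathcal C_t$, so $\hat W_t\to W$ by compactness.

\emph{Step 3: rates.} For now, index $h_t$ by $S_0$. Let $\chi$ be the characteristic polynomial of $\Lambda$ on $\V_\emptyset$. Apply $\chi(z)\prod_{j\in S_0\setminus\{i\}}(z-\lambda_j)$ to \eqref{exp} at time $t-n$, with $z$ the forward shift. The result is a fixed nonzero multiple of $\lambda_i^t\psi_i$, plus $O(\ell_t)$. Multiplying by $\Delta_t$ and using Lemma \ref{l3}(c) gives
\begin{equation}\label{hb}
|h_t|\le C\Big(\max_{s<t}|\Delta_t\ph_s|+\ell_t\|\Delta_t\|\Big)=O(\ell_t).
\end{equation}
Thus $\Delta_t(I-\Pi)=O(\rho^{-t}|h_t|)$ and $\sum_{s<t}|\Delta_t\ph_s-\Delta_tb_s|=O(|h_t|)$. The true model satisfies the constraint in \eqref{LS}. Comparing it with $\hat p_t$, and using \eqref{sn2} and $w_t=O(\sqrt{\log t})$, we find
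\[
\|\Delta_t\ph\|_t^2\le C\Big|\sum_{s<t}w_s^\T\hat W_t^{-1}\Delta_t\ph_s\Big|\le C\sqrt{\log t}\,\big(\|\Delta_t\ph\|_t+\ell_t\big).
\]
Hence $\|\Delta_t\ph\|_t=O(\mu_t)$ and $\|\Delta_tb\|_t=O(\ell_t)$. By \eqref{pe}, $\|\Delta_t\|=O(t^{-1/6}\ell_t)$. A second use of \eqref{hb} proves \eqref{e1}, and then $\|\Delta_tb\|_t=O(\mu_t)$.

Apply Lemma \ref{l3}(c) to the exponential terms of \eqref{exp}, part (a) to $r^1_s$, and part (b) to $r_s^0$, noting that $\Lambda^{-l}r^0_s=r_{s-l}+O(\ell_s)$. For $s\le t$, with $b_j=0$ for $j<0$, this gives
\begin{equation}\label{Kx}
(\hat K_t-K)x_s=\sum_i\lambda_i^{s-t}G_ih_{t,i}+O\Big(\sum_{l=1}^n|\Delta_tb_{s-l}|+t^{-1/7}\Big),
\end{equation}
which implies \eqref{e2}. Put $\omega_t=\sum_{s<t}\rho^{s-t}|\Delta_tb_s|$. For $s<t$,
\[
|\Delta_tb_s|^2\le\|\Delta_tV_t^{1/2}\|^2\,b_s^\T V_t^{-1}b_s\le C\mu_t^2\,b_s^\T V_{s+1}^{-1}b_s .
\]
Since $\sum_{s<T}b_s^\T V_{s+1}^{-1}b_s\le\log\det V_T=O(\log T)$, the sequence $\omega_t$ is negligible. By \eqref{Kx}, so is $(\hat K_t-K)x_t-Gh_t$.

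\emph{Step 4: $S_0=S$.} Suppose that $i\in S\setminus S_0$, and let $f$ be a left eigenvector of $A+BK$ for $\lambda_i$. It may be chosen from a finite deterministic list. It annihilates $E\psi_j$ for $j\in S_0$, so $fx_t$ is polynomially bounded. Also
\[
fx_{t+1}=\lambda_ifx_t+f(BL\ph_t+w_t),\qquad L\ph_t=\sigma_tv_t+O(\mu_t).
\]
If $fB=0$, then $\lambda_i^{-t}fx_t$ converges to a limit that is Gaussian and nonconstant given the starting state. This limit is a.s.\ nonzero, a contradiction. If $fB\ne0$, solve the recursion backward. Along the powers of $2$ this gives $\lambda_ifx_t+\sigma_tfBv_t=O(\mu_t)=o(\sigma_t)$. But for some fixed $c>0$, the left side has modulus at least $c\sigma_t$ with conditional probability at least $1/2$ at each such time. The conditional Borel--Cantelli lemma gives a contradiction.

\emph{Step 5: the normal equations.} The constraint in \eqref{LS} is eventually slack, because the residuals of $\hat p_t$ are $O(\mu_t)=o(\ell_t)$. The covariance component of $\hat p_t$ plays no role. After replacing it by $W$, we have $\hat p_t\to p$, which is interior to $\N$.

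Fix a unit $g\in\mathcal H$, with $g_i=(g_i',g_i'')$. Move $(\hat\psi_i,\hat\lambda_i)$ with velocity $(N_ig_i',g_i'')/(\xi_i\lambda_i^t)$. Keep $\hat\theta_t$ unchanged on $\hat\V^0_t$ and on $\V(\hat p_t)^\perp$, and define it on the moving directions by the zero equations. This is a curve of models. Its velocity satisfies $\dot\theta=O(\rho^{-t})$ and $\xi_i\lambda_i^t\dot\theta\hat\psi_i=(M_i+O(\|\Delta_t\|))g_i$. For $s<t$ we have $\ph_s-\sum_i\xi_i\lambda_i^s\hat\psi_i=O(t^{n+1})$, and so
\begin{align*}
\dot\theta\ph_s&=\sum_i\lambda_i^{s-t}(M_i+O(\|\Delta_t\|))g_i+O(t^{n+1}\rho^{-t}),\\
\Delta_t\ph_s&=\sum_i\lambda_i^{s-t}M_ih_{t,i}+\Delta_tb_s+O(t^{-1/7}).
\end{align*}
Insert these into the first-order condition $\sum_{s<t}(\dot\theta\ph_s)^\T\hat W_t^{-1}(w_s-\Delta_t\ph_s)=0$. As $g$ is arbitrary,
\[
\hat\Gamma_th_t=\hat\zeta_t+O(\omega_t)+o(1),
\]
where the hats mean that $W$ is replaced by $\hat W_t$. Finally, $\hat\Gamma_t^{-1}\hat\zeta_t-\Gamma^{-1}\zeta_t=o(1)\sum_{s<t}\rho^{s-t}|w_s|$ is negligible. Hence so is $h_t-\Gamma^{-1}\zeta_t$.
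\end{proof}

In both applications below, $u_t-Kx_t$ will have bounded power. This implies admissibility. Indeed, for some $c>0$ the event $|x_{t+1}|\ge c$ always has conditional probability at least $1/2$, so $\liminf\|x\|_T^2/T>0$ a.s.

\subsection{Proof of Theorem \ref{th1}}
Use the selection rule $S=Z$. A \emph{patch} $\Pa$ is the set of matrices $\theta$ that occur in one set $\mathcal C$. Countably many patches cover the regular systems, so $\ent\Theta=0$ if and only if $\ent(\Theta\cap\Pa)=0$ for every patch that meets $\Theta$.

On the corresponding $\N$, choose the unit vectors $\psi_i$ as smooth functions of their lines. Put $a_i=(\lambda_i,\psi_i)$ and $D_t(\theta,\theta')=\max_i|\lambda_i|^t|a_i-a_i'|$. Lemma \ref{l3} gives, on $\Pa$,
\begin{equation}\label{D}
C^{-1}D_t\le d_t\le CD_t,\qquad g_t=\max_i|\lambda_i|^t|L'(\psi_i-\psi_i')|\le CD_t ,
\end{equation}
where $L'$ belongs to $\theta'$. Clearly 1) implies 2).

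\medskip
\emph{Proof that 2) implies 3).} Fix a patch and $\eps>0$. By Lemma \ref{l2}, under each $\theta\in\Theta$ we have $S_0=Z$ and $L_Z\ph_t$ is negligible, a.s. Let $\Theta_k$ consist of the $\theta\in\Theta\cap\Pa$ for which the event
\begin{equation}\label{good}
k^{-1}\le|\xi_i|\le k\ \text{ for all }i,\qquad|r_s|\le k(s+1)^{n+1}\ \text{ for all }s
\end{equation}
has probability at least $3/4$. These sets cover $\Theta\cap\Pa$.

We first show that a conflict forces an error under one of the two systems. Let $\theta,\theta'\in\Theta_k$ satisfy $d_t\le1/\eps$, $g_t\ge\eps$ and $\|\Delta\|\le(t+n)^{-n-2}$, where $\Delta=\theta'-\theta$. On \eqref{good}, the contributions of $r_s$ to $\Delta\ph_s$ and $(K'-K)x_s$ are $O(k/(t+n))$ for $s<t+n$. By \eqref{exp} and \eqref{van}, there are positive constants $C_1,\kappa,t_0$, depending only on $k$, $\eps$, $W$ and the patch, such that for $t\ge t_0$ the event
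\[
\mathcal E=\Big\{\sum_{s<t+n}|\Delta\ph_s|^2_{W^{-1}}\le C_1,\quad\max_{t\le s<t+n}|(K'-K)x_s|>2\kappa\Big\}
\]
has $P_\theta(\mathcal E)\ge3/4$.

For the seed and the states up to time $t+n$, the log-likelihood ratio of $\theta'$ to $\theta$ is
\[
\sum_{s<t+n}w_s^\T W^{-1}\Delta\ph_s-\frac12\sum_{s<t+n}|\Delta\ph_s|^2_{W^{-1}}.
\]
Stop the martingale before its predictable variance exceeds $C_1$, and apply Chebyshev's inequality. With $P_\theta$-probability at least $1/2$, the event $\mathcal E$ occurs and the log-likelihood ratio is at least $-C_2$, where $C_2=2\sqrt{C_1}+C_1/2$. Put
\[
\pi_t(\theta)=P_\theta\Big(\max_{t\le s<t+n}|u_s-K_*(\theta)x_s|>\kappa\Big).
\]
On $\mathcal E$ the inputs cannot stay within $\kappa$ of both optimal laws, so $\pi_t(\theta)+e^{C_2}\pi_t(\theta')\ge1/2$. Therefore
\begin{equation}\label{bad}
t\in\B(\theta)\cup\B(\theta'),\qquad\text{where }\B(\theta)=\{t:\ t<t_0\text{ or }\pi_t(\theta)\ge e^{-C_2}/4\}.
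\end{equation}
Since $L_Z\ph_t$ is negligible, bounded convergence gives $\av\pi_t(\theta)=0$. So each $\B(\theta)$ has density zero.

We now count. Fix $\eta\in(0,1/2)$, and let $\Theta_{k,l}$ consist of the $\theta\in\Theta_k$ with $|\B(\theta)\cap[0,T]|\le\eta T$ for all $T\ge l$. These sets cover $\Theta_k$. Let $T\ge l$, and take a subset of $\Theta_{k,l}$ whose pairs are all in $\eps$-conflict by time $T$. Divide it into polynomially many cells of diameter at most $(T+n)^{-n-2}$. Divide each cell according to the set $\B=\B(\theta)\cap[0,T]$. There are at most $e^{\eta'(T+1)}$ possible sets $\B$, where $\eta'=-\eta\log\eta-(1-\eta)\log(1-\eta)$.

Within one resulting class, all conflicts up to time $T$ occur at times in $\B$, by \eqref{bad}. Let $\rho_i=|\lambda_i|$ for one member. For $t\le T$, the numbers $|\lambda_i|^t$ of all members are within a constant factor of $\rho_i^t$. By \eqref{D}, a conflict at time $t$ implies
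\[
c_1\le\max_{i,j}\rho_i^t|a_{ij}-a_{ij}'|\le c_2 ,
\]
where the $a_{ij}$ are the real coordinates of $a_i$, and $c_1,c_2>0$ depend only on $\eps$ and the patch. Fix an integer $M>1+c_2/c_1$. The residues of $\lfloor\rho_i^ta_{ij}/c_1\rfloor$ modulo $M$, for $t\in\B$, then distinguish all members of the class. So the class has at most $M_1^{\eta T}$ members, with $M_1$ independent of $k,l,\eta$. Hence $\ent_\eps(\Theta\cap\Pa)\le\eta'+\eta\log M_1$. Letting $\eta\to0$ proves 3).

\medskip
\emph{Proof that 3) implies 1).} We first show that zero entropy makes conflicts rare in time.

\begin{lemma}\label{l5}
Suppose that $\ent(\Theta\cap\Pa)=0$, and let $0<\eps\le1$. There are a countable cover $\{\Theta_j\}$ of $\Theta\cap\Pa$ and sets $\B_j(\theta)\subset\mathbb N$, $\theta\in\Theta_j$, of upper density at most $\eps^2$, with the following property. If $\theta,\theta'\in\Theta_j$ are in $\eps$-conflict at time $t$, then $t\in\B_j(\theta)\cup\B_j(\theta')$.
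\end{lemma}

\begin{proof}
Let $\Theta_j\subset\Theta\cap\Pa$ have diameter at most $\kappa$, and put $U_t(\theta)=\{\theta'\in\Theta_j:D_t(\theta,\theta')\le1\}$. These sets decrease in $t$. Suppose that $d_t(\theta,\theta')\le1/\eps$ and $g_t(\theta,\theta')\ge\eps$, and take $\theta_1\in U_{t+l}(\theta)$ and $\theta_1'\in U_{t+l}(\theta')$.

The zeros of these four systems differ by $O(\rho^{-t}/\eps)$. So for $t\ge t_0(\eps)$ their weights $|\lambda_i|^t$ agree within a factor of $2$, and their mutual distances $D_t$ are at most $C/\eps$. By \eqref{D} and the Lipschitz continuity of $L$,
\[
2g_t(\theta_1,\theta_1')\ge\eps-C(\rho^{-l}+\kappa/\eps).
\]
Choose $l$ large and $\kappa$ small, depending only on $\eps$ and the patch. Then $\theta_1$ and $\theta_1'$ are in $\eps'$-conflict at time $t$, for a fixed $\eps'>0$, and both lie in $U_{t-l}(\theta)\cap U_{t-l}(\theta')$.

Let $T$ be the power of $2$ with $T/2<t\le T$, and put $n_s(\theta)=N_{\eps'}(U_s(\theta),T)$. Joining two pairwise conflicting sets shows that
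\[
\min\{n_{t-l}(\theta),n_{t-l}(\theta')\}\ge n_{t+l}(\theta)+n_{t+l}(\theta').
\]
Thus $n_{t-l}\ge2n_{t+l}$ holds for at least one of $\theta,\theta'$. Let $\B_j(\theta)$ consist of the times at which it holds for $\theta$, together with all $t\le\max(t_0,l)$. By telescoping, for large $T$ this set has at most $2l\log_2N_{\eps'}(\Theta_j,T)$ elements in $(T/2,T]$.

Since $\ent_{\eps'}(\Theta\cap\Pa)=0$, there is a cover whose pieces all have growth rate below $\eps^2/(12l)$. Refine it into pieces of diameter at most $\kappa$. Summing over the dyadic intervals gives the density bound.
\end{proof}

We now define the corrections in a trial with patch $\Pa$. If $\Theta\cap\Pa$ is empty, put $c_t=0$. Otherwise, to each $\eps\in\{1,1/2,1/3,\dots\}$ and each piece $\Theta_j$ in Lemma \ref{l5} we attach an \emph{expert}. At time $t\ge1$, it looks for a system $\theta'\in\Theta_j$ with
\begin{equation}\label{cand}
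t\notin\B_j(\theta'),\qquad\|\theta'-\hat\theta_t\|<t^{-1/8},\qquad D_t(\hat\theta_t,\theta')<\eps^{-1/2}.
\end{equation}
It takes the first such system in a fixed countable dense subset of $\{\theta'\in\Theta_j:t\notin\B_j(\theta')\}$. The inequalities are strict, so this measurable search succeeds whenever \eqref{cand} has a solution. The expert proposes the correction
\[
(K_*(\theta')-\hat K_t)\hat P_tx_t ,
\]
where $\hat P_t$ is the orthogonal projector onto the span of the $E\hat\psi_i$. It proposes $0$ if $t=0$, if the search fails, or if this vector is longer than $\log(t+3)$.

Enumerate the experts by $q=1,2,\dots$, and call their proposals $c_t^q$. Let $c_t$ be the average of the $c_t^q$ with weights proportional to
\begin{equation}\label{ew}
2^{-q}\exp\Big(-\beta_t\sum_{s<t}|c_s^q-(\hat K_t-\hat K_s)x_s|^2\Big),\qquad\beta_t=(t+1)^{-9/10}.
\end{equation}
This satisfies the bound in \eqref{u}. Let the true $\theta$ lie in $\Theta$, and work in the last trial, whose patch contains $\theta$. The ideal correction is $c_t^\circ=(K-\hat K_t)x_t$. By Lemma \ref{l4}, it is $O(\mu_t)$, and $c_t^\circ+Gh_t$ is negligible. The ergodic theorem for $\zeta_t$ also gives
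\begin{equation}\label{ui}
\lim_{M\to\infty}\av\big(|h_t|^2\mathbf 1_{\{|h_t|\ge M\}}\big)=0 .
\end{equation}

\emph{Some experts are nearly ideal.} Take a small $\eps$ and an expert $q$ whose piece $\Theta_j$ contains $\theta$. Constants below may be random, but do not depend on $\eps$, and $t$ is large. By \eqref{exp} and \eqref{e1}, $\hat P_tx_t=\sum_i(\xi_i\lambda_i^t+O(t^{n+1}))E\hat\psi_i$. If the search returns $\theta'$, then $|L'\hat\psi_i|\le C\eps^{-1/2}|\lambda_i|^{-t}$. Hence $|c_t^q|\le C\eps^{-1/2}$, the length restriction is inactive, and
\begin{equation}\label{cq}
c_t^q=-\sum_i\xi_i\lambda_i^tL'\hat\psi_i+o(1)=-Gh_t+O(g_t(\theta,\theta'))+o(1).
\end{equation}
In the last step we used $\hat\psi_i=\psi_i+N_i\delta_{t,i}'$ and $\|L'-L\|\,|h_t|=O(t^{-1/8}\mu_t)$.

All $\xi_i$ are nonzero, so $D_t(\hat\theta_t,\theta)\le C_3|h_t|$. Suppose that $C_3|h_t|<\eps^{-1/2}$ and $t\notin\B_j(\theta)$. Then $\theta$ itself satisfies \eqref{cand}, so the search returns some $\theta'$, and $d_t(\theta,\theta')\le C\eps^{-1/2}\le1/\eps$. Lemma \ref{l5} forces $g_t(\theta,\theta')<\eps$, and \eqref{cq} gives $|c_t^q+Gh_t|\le C\eps$.

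At all other times, $|c_t^q+Gh_t|^2\le C(\eps^{-1}+|h_t|^2)$. Since $\B_j(\theta)$ has upper density at most $\eps^2$,
\[
\av|c_t^q-c_t^\circ|^2\le C\eps+C\av\big(|h_t|^2\mathbf 1_{\{C_3|h_t|\ge\eps^{-1/2}\}}\big).
\]
By \eqref{ui}, $\inf_q\av|c_t^q-c_t^\circ|^2=0$.

\emph{The average is as good as every expert.} Put $F_t^q=\sum_{s<t}|c_s^q-c_s^\circ|^2$. By \eqref{e2}, the sum in \eqref{ew} differs from $F_t^q$ by $O(\mu_tt^{6/7})$, uniformly in $q$. Since $6/7<9/10$, we have $c_t-\tilde c_t\to0$, where $\tilde c_t$ is the average with weights $2^{-q}e^{-\beta_tF_t^q}$.

The function $\Phi_t(\beta)=-\beta^{-1}\log\sum_q2^{-q}e^{-\beta F_t^q}$ is nonincreasing in $\beta$. Convexity and Hoeffding's lemma give
\[
|\tilde c_t-c_t^\circ|^2\le\Phi_{t+1}(\beta_t)-\Phi_t(\beta_t)+C\beta_t\mu_t^4\le\Phi_{t+1}(\beta_{t+1})-\Phi_t(\beta_t)+C\beta_t\mu_t^4 .
\]
Sum over $t<T$ and use $\Phi_T(\beta_T)\le F_T^q+q/\beta_T$. This gives $\av|c_t-c_t^\circ|^2\le\av|c_t^q-c_t^\circ|^2$ for every $q$. Therefore $L_Z\ph_t=c_t-c_t^\circ+\sigma_tv_t$ is negligible. The finitely many earlier trials do not affect the average, and \eqref{cost} gives $J=J^*$. \qed

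\subsection{Proof of Corollary \ref{cor}}
Packing dimension is countably stable, does not increase under Lipschitz maps, and is subadditive on products \cite{Fal}. Hence $\dim_P\mathcal Z(\Theta)=0$ if and only if, in each patch, the lists $a=(a_i)$ of the members of $\Theta$ form a set of packing dimension zero.

Let $\bar\rho$ bound the $|\lambda_i|$ on the patch. By \eqref{D}, an $\eps$-conflict by time $T$ implies $\max_i|a_i-a_i'|\ge\eps\bar\rho^{-T}/C$. So the growth rate of $N_\eps$ on any piece is at most $\log\bar\rho$ times the upper box dimension of its lists. This proves sufficiency.

Conversely, suppose that \eqref{sens} holds and $\max_i|a_i-a_i'|\ge\rho^{-T}$. The first $t$ with $D_t\ge1$ satisfies $t\le T$ and $D_t\le C$. By \eqref{D} and \eqref{sens}, the pair is in $\eps$-conflict at that time, with $\eps$ depending only on $c$ and the patch. So the growth rate of $N_\eps$ is at least $\log\rho$ times the upper box dimension. This proves necessity. \qed

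\subsection{Proof of Theorem \ref{th2}}
For 1), select the proper models whose set $S$ attains the minimum in \eqref{Jad}, and put $c_t=0$. By Lemma \ref{l4}, $L_S\ph_t-G\Gamma^{-1}\zeta_t$ is negligible. The ergodic theorem and \eqref{cost} give $J=J^{\rm ad}$.

For 2), we may work locally in $\alpha$. Fix $S$ and put $\Omega_S=\{J<\infty,\ S_0=S\}$. By Lemma \ref{l2}, we need only consider the open set of parameters where $S$ is feasible, and prove that for almost every such $\alpha$,
\begin{equation}\label{goal}
\av|L_S\ph_t|^2_{R_S}\ge\tr(R_SG\Gamma^{-1}G^*)\quad\text{a.s.\ on }\Omega_S .
\end{equation}
This is trivial for $S=\emptyset$. Otherwise, the submersion theorem gives local coordinates $(a,\beta)$ for $\alpha$, in which $a$ parameterizes $(\lambda_i,\C\psi_i)_{i\in S}$. By a countable covering and Fubini's theorem, we may fix $\beta$ and draw $a$ uniformly from a small closed box whose models lie in one $\N$. Let $\mathscr F_t$ be generated by the seed and $x_0,\dots,x_t$.

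\emph{The posterior is asymptotically Gaussian on $\Omega_S$.} Fix a true parameter in the interior of the box and a path in $\Omega_S$ with $\|w\|_t=O(\sqrt t)$. Describe any other parameter in the box by its displacement $\delta$ from the true one, and put $h=(\xi_i\lambda_i^t\delta_i)\in\mathcal H$. The prior density of $\delta$ is bounded, and is positive and continuous at $0$. Also $\|\Delta\|\le C|\delta|\le C\rho^{-t}|h|$. By \eqref{exp} and Lemma \ref{l3}(c), for $s<t$,
\begin{align*}
\Delta\ph_s&=\sum_i\lambda_i^{s-t}(M_i+O(\|\Delta\|))h_i+O(t^{n+1}\rho^{-t}|h|),\\
(K'-K)x_t&=(G+O(\|\Delta\|))h+O(t^{n+1}\rho^{-t}|h|).
\end{align*}
Uniformly for $|h|\le t$, the log-likelihood ratio is therefore $h^*\zeta_t-\frac12h^*\Gamma h+o(1)$, and $(K'-K)x_t=Gh+o(1)$.

On the whole box, \eqref{van} and Lemma \ref{l3}(c) give $\|\Delta\ph\|_t\ge c|h|$ for large $t$. By the Cauchy--Schwarz inequality, the log-likelihood ratio is at most $-c'|h|^2$ for $|h|>t$. The quadratic $h^*\zeta_t-\frac12h^*\Gamma h$ satisfies the same bound there, and the integral of its exponential is bounded below. Hence the posterior law of $h$ approaches, in total variation, the Gaussian law on $\mathcal H$ with mean $\Gamma^{-1}\zeta_t$ and covariance $\Gamma^{-1}$. In particular, the posterior of $a$ converges to the point mass at the true parameter.

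\emph{From the posterior to the sample path.} Fix $M>0$ and put
\[
Y_t=\min\{|L_S\ph_t|^2_{R_S},M\},\qquad m(a)=\mathbb E\min\{|Gh|^2_{R_S},M\},
\]
where in $m(a)$ the vector $h$ is centered Gaussian on $\mathcal H$ with covariance $\Gamma^{-1}$. Anderson's lemma \cite[Lemma 8.5]{vdV} says that shifting a centered Gaussian vector cannot decrease the mean of a function whose sublevel sets are convex and symmetric. Since $u_t$ and $x_t$ are $\mathscr F_t$-measurable and $R_S$ is continuous in $a$, it follows that
\[
\liminf_{t\to\infty}\mathbb E[Y_t\mid\mathscr F_t]\ge m(a)\quad\text{a.s.\ on }\Omega_S .
\]

Let $\Omega'=\Omega_S\cap\{\av Y_t<m(a)\}$. On $\Omega_S$, the conditional law of $a$ given $\mathscr F_\infty$ is the point mass at $a$. Thus $P(\Omega'\mid\mathscr F_\infty)\ge\mathbf 1_{\Omega'}$, and equality holds because both sides have the same mean. So $P(\Omega'\mid\mathscr F_t)\to\mathbf 1_{\Omega'}$ in $L^1$, and
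\[
\mathbb E[\mathbf 1_{\Omega'}Y_t]=\mathbb E\big[\mathbf 1_{\Omega'}\mathbb E[Y_t\mid\mathscr F_t]\big]+o(1).
\]
Fatou's lemma, in both of its forms, now gives
\[
\mathbb E[\mathbf 1_{\Omega'}\av Y_t]\ge\liminf_{t\to\infty}\mathbb E[\mathbf 1_{\Omega'}Y_t]\ge\mathbb E[\mathbf 1_{\Omega'}m(a)].
\]
Hence $\Omega'$ is null. Letting $M\to\infty$ through the integers proves \eqref{goal}. There are finitely many sets $S$, so \eqref{cost} gives $J\ge J^{\rm ad}$. \qed

\section{Conclusions}\label{s5}
We have considered left-invertible systems with finite optimal cost and simple unstable zeros, under nondegenerate Gaussian noise and a positive semidefinite cost. For these systems, the existence of an optimal control for each member of a class does not imply the existence of an adaptive optimal control for the class. The latter exists exactly when the conflict entropy is zero. On full families, the best adaptive cost is almost everywhere the value \eqref{Jad}, and one controller attains it without prior knowledge. The controllers serve to prove existence, and we make no claim about their transients or computational cost. Multiple unstable zeros are not treated here, nor are the indefinite weights and degenerate noise allowed in \cite{LZ}.

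\end{document}
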